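# Online Optimization of Non-Concave Classification Metrics: Minimax Rates and the Cost of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are widely evaluated by nonlinear functions of the confusion matrix, such as the F-measure and the Matthews correlation coefficient (MCC). When predictions are made online and cannot be revised, existing regret rates require a concave metric, which excludes both. In particular, the convergence rate of the online F-measure optimizer of Busa-Fekete et al. (2015) has remained open. This paper determines the minimax rates for non-concave binary metrics on i.i.d. data. We prove that the online F-measure optimizer converges at rate $n^{-1/2}$ and that no algorithm is faster. The same rate is attainable for quasi-concave metrics. For every regular metric with a valley between two good classifiers, the minimax regret is of order $n^{-1/3}$, even when all labels are revealed and all conditional probabilities are known. The MCC is such a metric. For these metrics we also characterize the rates attainable without knowing the horizon. No polynomial rate is attainable, and the boundary lies at about $1/(\log n\log\log n)$.

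## 1 Introduction

Non-decomposable performance metrics have received sustained attention because accuracy is a poor guide when classes are imbalanced. They are standard in information retrieval, multi-label learning and biomedical prediction (Matthews 1975, Ye et al. 2012, Chicco and Jurman 2020). In many applications the instances arrive one at a time, and the system is judged on the decisions it actually made.

We study the usual model of this situation. In each round, a learner receives an instance and an estimated probability that its label is positive. It makes a prediction and then sees the label. After $n$ rounds, let $u$, $v$ and $p$ be the fractions of true positives, predicted positives and actual positives. The learner earns $\psi(u,v,p)$. Its regret is the expected shortfall from the best population value of $\psi$.

Kotłowski et al. (2024) obtained regret $O(\log n/n)$, plus the error of the probability estimates, for smooth concave metrics. The following common metrics are not concave.

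- **Example 1.** The F-measure is $F=2u/(p+v)$. Busa-Fekete et al. (2015) proposed thresholding the probabilities at half the F-measure earned so far, and proved consistency. As Kotłowski et al. (2024) note, no convergence rate has been established for this rule.

- **Example 2.** The macro F-measure averages the F-measures of the two classes. It equals $1-(p+v-2u)/\{(p+v)(2-p-v)\}$.

- **Example 3.** The Matthews correlation coefficient is $\mathrm{MCC}=(u-pv)/\sqrt{p(1-p)v(1-v)}$.

We ask how fast such metrics can be optimized online, and which property of the metric decides the answer.

### 1.1 Major Contributions

The table summarizes the minimax regret with exact probabilities, under the regularity conditions of Section 2. The first and third rows describe the worst metric in the class. The upper bound in the first row is due to Kotłowski et al. (2024), and the other bounds are proved here.

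| Metric | Known horizon | Unknown horizon |
|---|---|---|
| Smooth and concave | $\Theta(\log n/n)$ | same |
| F-measure | $\Theta(n^{-1/2})$ | same |
| Quasi-concave | $\Theta(n^{-1/2})$ | same |
| Every metric with a valley | $\Theta(n^{-1/3})$ | about $1/(\log n\log\log n)$ |

First, we settle the convergence rate of the online F-measure optimizer. The bound has no logarithmic factor, needs no margin condition, and is linear in the average error of the probability estimates. A matching lower bound shows that the $O(\log n/n)$ rate cannot be extended to the F-measure by any algorithm.

Second, we give one algorithm with regret $O(n^{-1/3})$ for all Lipschitz monotone metrics and $O(n^{-1/2})$ for quasi-concave ones. We prove that $n^{-1/3}$ is necessary for every metric with a valley. For metrics that do not reward random guessing, these two cases are exhaustive.

Third, we give a necessary and sufficient condition for a rate to be attainable without knowing the horizon. For the MCC, regret $\epsilon$ takes order $\epsilon^{-3}$ rounds when the horizon is known. A guarantee that holds at all times needs nearly exponentially many rounds in $1/\epsilon$.

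### 1.2 Literature Review

The batch problem is well studied. The F-optimal classifier thresholds the conditional probability at half the optimal value (Zhao et al. 2013), an instance of the linearization of Dinkelbach (1967). Koyejo et al. (2014) and Narasimhan et al. (2014) proved consistency of plug-in rules for broad families of metrics. Kotłowski and Dembczyński (2017) and Dembczyński et al. (2017) gave finite-sample guarantees.

Several papers use sequential updates to learn a good classifier. Kar et al. (2014) optimized convex surrogates. Yan et al. (2018) estimated the threshold under monotonicity and quasi-concavity conditions related to ours. Zhang et al. (2018) designed a different threshold update for the F-measure, with rate $O(\log n/\sqrt n)$. These guarantees concern a surrogate or the learned classifier. Busa-Fekete et al. (2015) and Kotłowski et al. (2024) are the closest works, since they evaluate the metric on the predictions issued along the way.

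Some of our tools come from other areas. Algorithm 2 tracks a target by the dual update used in online allocation (Agrawal and Devanur 2015, Balseiro et al. 2023). Proposition 1 parallels the logarithmic lower bounds for online knapsack and multisecretary problems (Lueker 1998, Bray 2025). The exponent $1/3$ also occurs in mean–variance bandits, where mixing two nearly optimal arms is costly (Sani et al. 2012, Vakili and Zhao 2016). Theorem 4 rests on the same trade-off, and we show how to create it from an arbitrary valley when only the law of the instances is unknown. We are not aware of an earlier analogue of Theorem 5.

**Paper Organization.** Section 2 describes the model. Section 3 presents the algorithms and their guarantees, and Section 4 concludes. Complete proofs are in the Supplementary Materials.

**Notations.** We write $a_+=\max(a,0)$ and $\mathbb I\{\cdot\}$ for an indicator. The norm $\|\cdot\|$ is the $\ell_1$-norm. The relations $\lesssim$ and $\asymp$ hide constants that depend on neither the horizon nor the distribution. The constants $c,C>0$ may change from line to line. We set $0/0=0$.

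## 2 Problem Setup

We first describe the online model and then the conditions on the metric.

### 2.1 Online Classification Model

The pairs $(x_t,y_t)\in\mathcal X\times\{0,1\}$ are i.i.d. from an unknown law $\mathbb P$. Let $\eta(x)=\mathbb P(y=1\mid x)$, and let $p=\mathbb E\eta$ be the *prevalence*. In round $t$ the learner sees $x_t$ and a score $s_t=\hat\eta_t(x_t)\in[0,1]$, where $\hat\eta_t$ is fitted in any way to the first $t-1$ pairs. It predicts $\hat y_t\in\{0,1\}$ and then sees $y_t$.

Let $\mathcal F_t$ be generated by the first $t$ pairs and all internal randomness. Then $\hat y_t=h_t(x_t)$ for a rule $h_t$ determined by $\mathcal F_{t-1}$. We measure the error of the scores by
$$e_t=\mathbb E\big[|s_t-\eta(x_t)|\,\big|\,\mathcal F_{t-1}\big],\qquad \varepsilon_n=\frac1n\sum_{t\le n}\mathbb E e_t .$$

The confusion vector $\widehat C_n=n^{-1}\sum_{t\le n}(y_t\hat y_t,\hat y_t,y_t)$ lies in
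$$\mathcal D=\{(u,v,p):0\le u\le p,\ 0\le v-u\le 1-p\}.$$
A metric is a function $\psi:\mathcal D\to\mathbb R$. Let $\mathcal D_p$ be the set of $z=(u,v)$ with $(z,p)\in\mathcal D$, and write $\psi_p(z)=\psi(z,p)$. A randomized classifier $h:\mathcal X\to[0,1]$ has the confusion point $z(h)=(\mathbb E[\eta h],\mathbb E[h])$. We define
$$\psi^*=\sup_h\psi_p(z(h)),\qquad \mathrm{Reg}_n=\psi^*-\mathbb E\psi(\widehat C_n),\qquad \mathrm{Reg}_n^+=\mathbb E\big(\psi^*-\psi(\widehat C_n)\big)_+ .$$

Fix a closed interval $I\subset(0,1)$. Our upper bounds hold for the larger quantity $\mathrm{Reg}_n^+$, on any feature space. Our lower bounds hold for $\mathrm{Reg}_n$ in the *exact model*, where $\mathcal X=[0,1]$, $\eta(x)=x$ and $s_t=x_t$. Let $\mathcal P$ be the set of laws in the exact model with $p\in I$. The minimax regret $\mathcal R_n$ is the infimum of $\sup_{\mathbb P\in\mathcal P}\mathrm{Reg}_n$ over learners that know $n$. A learner is *horizon-free* if its predictions do not depend on $n$.

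### 2.2 Conditions on the Metric

Write $z\preceq z'$ if $z'$ has no fewer true positives and no more false positives than $z$. That is, $u\le u'$ and $v-u\ge v'-u'$.

**Assumption 1.** There is $L>0$ such that $|\psi(C)-\psi(C')|\le L\|C-C'\|$ whenever $C,C'\in\mathcal D$ and the prevalence of $C$ lies in $I$. Moreover, $\psi_p(z)\le\psi_p(z')$ whenever $p\in I$ and $z\preceq z'$.

The first condition holds for any bounded metric that is Lipschitz when the prevalence is restricted to a neighborhood of $I$.

We record three standard facts. By the Neyman–Pearson lemma,
$$U(v):=\max\{\mathbb E[\eta h]:\mathbb E h=v\}=\min_{\tau\in\mathbb R}\{\tau v+\mathbb E(\eta-\tau)_+\},\tag{1}$$
and the minimum is attained in $[0,1]$. With $\pi(v)=(U(v),v)$, Assumption 1 gives $\psi^*=\max_v\psi_p(\pi(v))$. Next, for all real $s,\eta,\tau$,
$$\mathbb I\{s>\tau\}(\eta-\tau)\ge(\eta-\tau)_+-|s-\eta|.\tag{2}$$
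Finally, let $\bar h_n=n^{-1}\sum_{t\le n}h_t$. Each coordinate of $\widehat C_n-(z(\bar h_n),p)$ is an average of martingale differences with variance at most $1/4$. Hence Assumption 1 gives
$$\mathbb E\big|\psi(\widehat C_n)-\psi_p(z(\bar h_n))\big|\le 2Ln^{-1/2}.\tag{3}$$

The constant classifiers have confusion points $z^-=(0,0)$ and $z^+=(p,1)$, and perfect prediction has $z^\circ=(p,p)$. Let $\ell_0(p)=\max\{\psi_p(z^-),\psi_p(z^+)\}$. The triangle $\mathcal T(z)=\mathrm{conv}\{z^-,z,z^+\}$ consists of the points obtained from $z$ by replacing some predictions with random guesses.

**Definition 1.** The metric is *quasi-concave* if $\{z\in\mathcal D_p:\psi_p(z)\ge\ell\}$ is convex for all $p\in I$ and $\ell>\ell_0(p)$. It has a *valley* if there are $p\in I$, points $z_0,z_1\in\mathcal D_p$ and a point $z_*$ on the segment between them such that
$$\max_{z\in\mathcal T(z_*)}\psi_p(z)<\min\{\psi_p(z_0),\psi_p(z_1)\}.\tag{4}$$

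Thus a valley consists of two classifiers whose mixture is worse than both, and stays worse when guesses are mixed in. A metric with a valley is not quasi-concave.

The next condition says that correcting mistakes helps at a linear rate. It is used only for the upper bound in the quasi-concave case.

**Assumption 2.** There is $\mu>0$ such that $\psi_p(z')\ge\psi_p(z)+\mu\|z'-z\|$ whenever $p\in I$, $z\in\mathcal D_p$ and $z'$ lies on the segment from $z$ to $z^\circ$.

## 3 Method

We begin with the F-measure. We then treat general metrics, first with a known horizon and then without one.

### 3.1 The Online F-Measure Optimizer

The function $g(\tau)=\mathbb E(\eta-\tau)_+-p\tau$ is convex and strictly decreasing. It changes sign at $\theta=F^*/2$, where $F^*$ is the optimal F-measure, and $\mathbb I\{\eta>\theta\}$ is an optimal classifier. The following algorithm replaces $\theta$ by its running estimate.

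> **Algorithm 1** (Busa-Fekete et al. 2015). Set $A_0=B_0=\tau_0=0$. In round $t$:
> 1. Predict $\hat y_t=\mathbb I\{s_t>\tau_{t-1}\}$.
> 2. Set $A_t=A_{t-1}+y_t\hat y_t$, $B_t=B_{t-1}+y_t+\hat y_t$ and $\tau_t=A_t/B_t$.

Write $F_n=F(\widehat C_n)$. Under Algorithm 1 we have $F_n=2\tau_n$, so the next theorem controls both the regret and the error of the threshold.

**Theorem 1 (Rate of Algorithm 1).** For every law with $p>0$ and every $n$,
$$\mathbb E|F_n-F^*|\le\frac{24}{p^2}\Big(\frac4{\sqrt n}+\varepsilon_n\Big).$$
Moreover, with probability at least $1-\delta$,
$$|F_n-F^*|\le\frac{24}{p^2}\Big(3\sqrt{\frac{\log(4/\delta)}{2n}}+\frac1n+\frac1n\sum_{t\le n}e_t\Big).$$

**Remark 1.** The proof is in Section EC.1. It uses the fact that $B_t\,g(\tau_t)$ is conserved along the mean dynamics in continuous time. A similar cancellation gives the rate of continuous-time fictitious play (Harris 1998). Since $g$ can have kinks, noise and discrete steps can increase this quantity. We therefore evaluate it on a shifted path whose threshold always stays below the threshold in use.

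**Theorem 2 (Optimality).** There are $c,n_0>0$ with the following property. For every $n\ge n_0$ and every learner, some law in the exact model with $p\in[5/12,7/12]$ satisfies $F^*-\mathbb EF_n\ge cn^{-1/2}$.

The proof is in Section EC.2. A testing argument alone does not suffice, because a learner can profit from non-concavity by reacting to its own luck. We choose the two laws far enough apart that this profit is smaller than the cost of learning.

For comparison, the known rate for concave metrics is also tight. See Section EC.6 for the proof.

**Proposition 1.** For the smooth concave metric $\psi=u-v^2/2$, every learner has $\mathrm{Reg}_n\ge c\log n/n$ under some law in the exact model with $p\in[1/2,7/12]$.

### 3.2 General Metrics

For a general metric, we choose a target fraction of positive predictions and adjust the threshold to track it. The target is revised only at the times in a schedule $\mathcal S\subseteq\mathbb N$.

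> **Algorithm 2.** Set $Q_0=0$ and $v_1=0$. In round $t$:
> 1. Set $\lambda_t=Q_{t-1}/\sqrt t$ and predict $\hat y_t=\mathbb I\{s_t>\lambda_t\}$.
> 2. Set $Q_t=Q_{t-1}+\hat y_t-v_t$.
> 3. If $t\notin\mathcal S$, set $v_{t+1}=v_t$. Otherwise, sort the scores as $s_{(1)}\ge\dots\ge s_{(t)}$ and set $v_{t+1}=\hat k/t$, where
> $$\hat k\in\arg\max_{0\le k\le t}\ \psi\Big(\frac1t\sum_{i\le k}s_{(i)},\ \frac kt,\ \frac1t\sum_{i\le t}s_i\Big).$$

The algorithm needs only evaluations of $\psi$.

**Theorem 3 (Upper Bounds).** Suppose that Assumption 1 holds and $p\in I$.

1. With $m=\lceil n^{2/3}\rceil$ and $\mathcal S=\{m\}$, Algorithm 2 satisfies $\mathrm{Reg}_n^+\lesssim n^{-1/3}+\varepsilon_m+\varepsilon_n$.
2. Suppose also that $\psi$ is quasi-concave and Assumption 2 holds. With $\mathcal S=\mathbb N$, Algorithm 2 satisfies $\mathrm{Reg}_n^+\lesssim n^{-1/2}+\varepsilon_n+n^{-1}\sum_{t<n}\varepsilon_t$ for all $n$.

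The proof is in Section EC.3. The first bound cannot be improved for any metric with a valley.

**Theorem 4 (Cost of a Valley).** If Assumption 1 holds and $\psi$ has a valley, then $\mathcal R_n\asymp n^{-1/3}$ as $n\to\infty$.

The proof is in Section EC.4. It rests on the following lemma, which turns a valley into two nearly identical laws that call for opposite predictions at one point. No differentiability is assumed.

**Lemma 1.** Suppose that Assumption 1 and (4) hold. There are $c_0,J,\Delta_0>0$ and $x_*\in[0,1]$ with the following property. For every $\Delta\in(0,\Delta_0]$ there are $\mathbb P_0,\mathbb P_1\in\mathcal P$ with prevalence $p$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le J\Delta^2$ such that, under $\mathbb P_j$, every randomized classifier satisfies
$$\psi^*-\psi_p(z(h))\ge\min\{c_0\Delta+c_0(1-d),\ c_0d-2L\Delta\},\qquad d=|h(x_*)-j|.\tag{5}$$
Under both laws, $\psi^*>\max_{\mathcal T(z_*)}\psi_p$.

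### 3.3 Unknown Horizon

For additive losses, the doubling trick removes the need to know $n$. It fails here because a restart does not erase earlier predictions.

Call a sequence $r$ a *rate* if $r(1)=1$, $r(n)$ is non-increasing with limit zero, and $\sqrt n\,r(n)$ is non-decreasing.

**Theorem 5 (Horizon-Free Rates).** Suppose that Assumption 1 holds and $\psi$ has a valley. Let $r$ be a rate. A horizon-free learner with $\sup_{\mathbb P\in\mathcal P}\mathrm{Reg}_n=O(r(n))$ exists if and only if
$$\liminf_{n\to\infty}\ \sum_{r(n)^{-2}\le t\le n}\frac{r(t)}t>0.\tag{6}$$
When (6) holds, Algorithm 2 with a random schedule has $\sup_{\mathbb P\in\mathcal P}\mathrm{Reg}_n^+=O(r(n))$.

**Remark 2.** Condition (6) fails whenever $\sum_t r(t)/t<\infty$. This excludes every polynomial rate, and also $1/\{\log n(\log\log n)^{1+\epsilon}\}$ for every $\epsilon>0$. The condition holds for $r(n)\asymp1/(\log n\log\log n)$, since the sum is then of order $\log\log\log n$.

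We outline the argument here and give the details in Section EC.5.

*Proof Sketch.* **Step 1.** Apply Lemma 1 with $\Delta$ a large multiple of $r(n)$. At a time of order $r(n)^{-2}$ the two laws cannot be distinguished, so the learner is on the wrong side of the valley with constant probability. By time $n$ it must be on the correct side.

**Step 2.** The average of the past rules moves by at most $1/t$ in round $t$, and the regret is constant in the middle of the valley. The crossing therefore contributes a constant to $\sum_t\mathrm{Reg}_t/t$, whenever it takes place. This gives (6).

**Step 3.** Conversely, revise the target at time $t$ with probability proportional to $r(t)/t$. Condition (6) lets us couple these events so that every window $[r(n)^{-2},n]$ contains a revision. The latest revision then uses enough data, and it is rarely recent enough to cause harm. $\square$

### 3.4 Consequences for Specific Metrics

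Say that $\psi$ *does not reward guessing* if $\max_{\mathcal T(z)}\psi_p=\max\{\psi_p(z),\ell_0(p)\}$ for all $p\in I$ and $z\in\mathcal D_p$. For such metrics, no minimax rate lies strictly between $n^{-1/2}$ and $n^{-1/3}$.

**Corollary 1 (Dichotomy).** Suppose that Assumptions 1 and 2 hold and $\psi$ does not reward guessing. If $\psi$ is quasi-concave, a horizon-free learner has regret $O(n^{-1/2})$ over $\mathcal P$. Otherwise $\mathcal R_n\asymp n^{-1/3}$, and the horizon-free rates are exactly those satisfying (6).

The MCC is not Lipschitz near the constant classifiers, so we bound its optimal value away from zero.

**Corollary 2.** The macro F-measure has horizon-free regret $O(n^{-1/2})$ over $\mathcal P$. For the MCC, let $1/2\in I$ and $\gamma\in(0,1/2]$, and restrict $\mathcal P$ to laws with $\psi^*\ge\gamma$. Then the minimax regret is of order $n^{-1/3}$, and the horizon-free rates are exactly those satisfying (6).

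Both corollaries are proved in Section EC.6.

## 4 Conclusion

We have shown that the online F-measure optimizer attains the minimax rate $n^{-1/2}$, and that this rate extends to quasi-concave metrics. A valley slows the rate to $n^{-1/3}$ when the horizon is known, and to a nearly logarithmic rate when it is not.

The results concern binary labels and i.i.d. data. The upper bounds extend to macro-averaged multi-label metrics by running one copy per label. We have not optimized the dependence on the prevalence. We also leave open multiclass metrics, and binary metrics that are not quasi-concave but have no valley. The latter necessarily reward guessing.

---

# Supplementary Materials

In Sections EC.1 and EC.2 we write $a(h)=\mathbb E[\eta h]\in[0,1]$ and $b(h)=p+\mathbb E[h]\in[p,2]$. The F-measure of $h$ is $2a(h)/b(h)$. Moreover, $g(\tau)=\max_h\{a(h)-\tau b(h)\}$ for every real $\tau$, with maximizer $\mathbb I\{\eta>\tau\}$. Hence the slopes of $g$ lie in $[-2,-p]$, and its zero is $\theta=\max_h a(h)/b(h)\le1/2$.

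## EC.1 Proof of Theorem 1

Define
$$\Phi(A,B)=\max_h\{a(h)B-b(h)A\}.$$
For $B>0$ this equals $Bg(A/B)$. We have $a(h)\le\theta b(h)$, with equality for an optimal classifier. Therefore, for $B\ge0$,
$$p(\theta B-A)\le\Phi(A,B)_+\le2(\theta B-A)_+.\tag{EC.1}$$

Let $a_t=a(h_t)$ and $b_t=b(h_t)$. These are the conditional means of the increments of $A_t$ and $B_t$. Denote their partial sums by $\bar A_t$ and $\bar B_t$. Put
$$\xi=\max_{t\le n}\big(|A_t-\bar A_t|+|B_t-\bar B_t|\big),\qquad \mathcal E=\sum_{t\le n}e_t,\qquad \sigma=2\mathcal E+1,\qquad \rho=\xi+1+\sigma.$$
Steps I to III concern one fixed sample path, so it is harmless that $\rho$ depends on the whole path.

**Step I: a shifted path.** Define $\Phi_t=\Phi(\bar A_t-\rho,\bar B_t)$ and, for $t\ge1$, $\tau_t'=(\bar A_t-\rho)/\bar B_t$. Since $A_{t-1}=\tau_{t-1}B_{t-1}$ and $0\le\tau_{t-1}\le1/2$,
$$\bar B_t(\tau_{t-1}-\tau'_t)\ge\tau_{t-1}\bar B_{t-1}-\bar A_{t-1}-1+\rho\ge-\xi-1+\rho=\sigma.\tag{EC.2}$$

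**Step II: one round.** Suppose that $\tau:=\tau_{t-1}\le\theta$. Let $a'$ and $b'$ be the values of $a$ and $b$ at the classifier $\mathbb I\{\eta>\tau'_t\}$, which attains $\Phi_t$. Using the same classifier to bound $\Phi_{t-1}$ from below gives
$$\Phi_t-\Phi_{t-1}\le a'b_t-b'a_t=b_t(a'-\tau b')-b'(a_t-\tau b_t).$$
Here $a'-\tau b'\le g(\tau)$, and (2) gives $a_t-\tau b_t\ge g(\tau)-e_t$. Thus
$$\Phi_t-\Phi_{t-1}\le(b_t-b')g(\tau)+2e_t.$$
For a fresh instance $x$, Markov's inequality and (EC.2) yield
$$b_t-b'\le\mathbb P_x\big(\hat\eta_t(x)>\tau,\ \eta(x)\le\tau'_t\big)\le\frac{e_t}{\tau-\tau'_t}\le\frac{e_t\bar B_t}{\sigma}.$$
Since $\tau_t'<\tau\le\theta$, we also have $0\le g(\tau)\le g(\tau'_t)=\Phi_t/\bar B_t$. Therefore
$$\Phi_t-\Phi_{t-1}\le e_t(\Phi_t/\sigma+2).\tag{EC.3}$$

**Step III: summation.** Let $t_0$ be the largest $t\in\{1,\dots,n\}$ with $\tau_{t-1}>\theta$, and let $t_0=0$ if there is none. If $t_0\ge1$, then $\theta B_{t_0-1}-A_{t_0-1}\le0$ and $\theta b_{t_0}\le1$. In both cases $\theta\bar B_{t_0}-\bar A_{t_0}\le\xi+1$. By (EC.1), $\Phi_{t_0}\le2(\xi+1+\rho)$.

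Let $H=\max_{t_0\le t\le n}(\Phi_t)_+$. Inequality (EC.3) holds for every $t>t_0$, so
$$H\le2(\xi+1+\rho)+\mathcal EH/\sigma+2\mathcal E.$$
As $\mathcal E/\sigma\le1/2$, this gives $H\le8\xi+12+12\mathcal E$. By (EC.1) and $\rho\ge\xi$,
$$\theta B_n-A_n\le\theta\bar B_n-(\bar A_n-\rho)\le H/p.$$
In the other direction, $\bar A_n\le\theta\bar B_n$ gives $A_n-\theta B_n\le\xi$. Hence
$$B_n|\tau_n-\theta|\le(8\xi+12+12\mathcal E)/p.$$
Since $np\le\bar B_n\le B_n+\xi$ and $|\tau_n-\theta|\le1/2$, we conclude that
$$|F_n-F^*|\le\frac{24(\xi+1+\mathcal E)}{np^2}.\tag{EC.4}$$

The increments of $A_t$ and $B_t$ lie in $[0,1]$ and $[0,2]$. Doob's $L^2$ inequality gives $\mathbb E\xi\le3\sqrt n$. The maximal Azuma–Hoeffding inequality gives $\xi\le3\sqrt{n\log(4/\delta)/2}$ with probability at least $1-\delta$. Both claims follow from (EC.4). $\square$

## EC.2 Proof of Theorem 2

Let $n^{-1/2}\le\Delta\le1/8$. Under $\mathbb P_\pm$, let $x=1$ with probability $q=1/4\pm\Delta$, and let $x=1/3$ otherwise. Then
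$$p=(1+2q)/3\in[5/12,7/12],\qquad g(1/3)=(4q-1)/9=\pm4\Delta/9.$$
Thus $\pm(\theta-1/3)\ge2\Delta/9$. The optimal classifier $h^*=\mathbb I\{x>\theta\}$ predicts $0$ at $x=1/3$ under $\mathbb P_+$, and predicts $1$ there under $\mathbb P_-$.

For the given learner, define $A_n,B_n,\tau_n,\bar A_n,\bar B_n$ from its predictions as before. Put $N=\sum_{t\le n}\mathbb E_x|h_t-h^*|\le n$. Since $\theta b(h)-a(h)=\mathbb E[|\eta-\theta|\,|h-h^*|]$,
$$\theta\bar B_n-\bar A_n\ge2\Delta N/9,\qquad|\bar B_n-nb(h^*)|\le N.\tag{EC.5}$$

**Step I: the cost of learning.** We have $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\chi^2(\mathbb P_+\|\mathbb P_-)\le37\Delta^2$. If $t-1\le1/(74\Delta^2)$, Pinsker's inequality gives
$$\mathbb P_+(h_t(1/3)=1)+\mathbb P_-(h_t(1/3)=0)\ge1/2.$$
At least $1/(74\Delta^2)$ rounds $t\le n$ satisfy this condition, and $x=1/3$ has probability at least $1/2$. Hence one of the two laws has $\mathbb EN\ge1/(600\Delta^2)$. We work under that law.

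**Step II: the profit from fluctuations.** Let $M=(\theta B_n-A_n)-(\theta\bar B_n-\bar A_n)$. It is a sum of $n$ martingale differences bounded by one. Thus $\mathbb EM=0$, $\mathbb EM^2\le n$ and $\mathbb EM^4\le Cn^2$.

Let $\widetilde B=\max(B_n,n/4)\le2n$. Since $B_n\ge\sum_ty_t$, Hoeffding's inequality gives $\mathbb P(\widetilde B\ne B_n)\le e^{-n/18}$. Therefore
$$\mathbb E(\theta-\tau_n)\ge\mathbb E\frac{\theta B_n-A_n}{\widetilde B}-e^{-n/18}\ge\frac{\Delta\,\mathbb EN}{9n}+\mathbb E\Big[M\Big(\frac1{\widetilde B}-\frac1{nb(h^*)}\Big)\Big]-e^{-n/18}.$$
Because $b(h^*)\ge1/4$, (EC.5) implies
$$\Big|\frac1{\widetilde B}-\frac1{nb(h^*)}\Big|\le\frac{16(N+|B_n-\bar B_n|)}{n^2}.$$
The Cauchy–Schwarz inequality gives $\mathbb E[|M|\,|B_n-\bar B_n|]\le n$. Splitting according to whether $|M|\le\Delta n/288$ gives
$$\frac{16\,\mathbb E[N|M|]}{n^2}\le\frac{\Delta\,\mathbb EN}{18n}+\frac{16}{n}\cdot\frac{\mathbb EM^4}{(\Delta n/288)^3}.$$
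Combining these bounds with Step I, we obtain absolute constants $c,C>0$ such that
$$F^*-\mathbb EF_n=2\,\mathbb E(\theta-\tau_n)\ge\frac c{n\Delta}-\frac C{n^2\Delta^3}-\frac Cn.$$
Take $\Delta=K/\sqrt n$ with a constant $K\ge1$ satisfying $K^2\ge2C/c$. The right side is at least $c/(2K\sqrt n)-C/n$, which proves the theorem for large $n$. $\square$

## EC.3 Proof of Theorem 3

We use two lemmas, proved in Section EC.7. Both concern Algorithm 2 with a deterministic schedule, under Assumption 1. Let $\tilde z_n=n^{-1}\sum_{t\le n}\pi(v_t)$.

**Lemma EC.1.** We have $\mathbb E\big(\psi_p(\tilde z_n)-\psi(\widehat C_n)\big)_+\le L(9n^{-1/2}+2\varepsilon_n)$.

**Lemma EC.2.** For $t\in\mathcal S$, we have $\mathbb E[\psi^*-\psi_p(\pi(v_{t+1}))]\le4L(t^{-1/2}+\varepsilon_t)$.

Suppose that $m$ is the last element of $\mathcal S$ not exceeding $n$. All rounds from $m+1$ to $n$ use the target $v_{m+1}$, so $\|\tilde z_n-\pi(v_{m+1})\|\le2m/n$. The two lemmas give
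$$\mathrm{Reg}_n^+\le L\big(2m/n+4m^{-1/2}+4\varepsilon_m+9n^{-1/2}+2\varepsilon_n\big).\tag{EC.6}$$
Taking $m=\lceil n^{2/3}\rceil$ proves part 1.

For part 2, let $\delta_t=\psi^*-\psi_p(\pi(v_t))\ge0$. We claim that
$$\psi^*-\psi_p(\tilde z_n)\le\frac L{\mu n}\sum_{t\le n}\delta_t.\tag{EC.7}$$
If $\psi^*=\psi_p(z^\circ)$, Assumption 2 gives $\|z^\circ-\pi(v_t)\|\le\delta_t/\mu$, and (EC.7) follows.

Otherwise, take $\ell\in(\psi^*,\psi_p(z^\circ))$. Then $\ell>\ell_0(p)$. By continuity, there is $z'_t$ on the segment from $\pi(v_t)$ to $z^\circ$ with $\psi_p(z'_t)=\ell$. Assumption 2 gives $\|z'_t-\pi(v_t)\|\le(\ell-\psi^*+\delta_t)/\mu$. By quasi-concavity, the average of the $z'_t$ has value at least $\ell$. Hence
$$\psi_p(\tilde z_n)\ge\ell-\frac L{\mu n}\sum_{t\le n}(\ell-\psi^*+\delta_t).$$
Letting $\ell\downarrow\psi^*$ proves (EC.7).

Finally, $\delta_1\le2L$, and Lemma EC.2 bounds $\mathbb E\delta_t$ for $t\ge2$. Summing these bounds and applying Lemma EC.1 proves part 2. $\square$

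## EC.4 Proof of Theorem 4

The upper bound is part 1 of Theorem 3. For the lower bound, take the laws of Lemma 1. Under $\mathbb P_j$, define
$$d_t=|\bar h_t(x_*)-j|=\frac1t\sum_{i\le t}|h_i(x_*)-j|,\qquad G_t=\psi^*-\psi_p(z(\bar h_t))\ge0.$$
By (3),
$$\mathrm{Reg}_t\ge\mathbb EG_t-2Lt^{-1/2}.\tag{EC.8}$$
If $mJ\Delta^2\le1/2$, Pinsker's inequality gives
$$\mathbb P_1(\bar h_m(x_*)\le1/2)+\mathbb P_0(\bar h_m(x_*)>1/2)\ge1/2.$$
Thus there is $j\in\{0,1\}$ with
$$\mathbb P_j(d_m\ge1/2)\ge1/4.\tag{EC.9}$$

Take $m=\lceil n^{2/3}\rceil$ and $\Delta=\kappa n^{-1/3}$, where $\kappa=\min\{1/(2\sqrt J),\ c_0/(8L),\ 1/4\}$. Then $mJ\Delta^2\le1/2$, and $\Delta\le\Delta_0$ for large $n$. On the event in (EC.9),
$$d_n\ge\frac m{2n}\ge\frac{n^{-1/3}}2.$$
Applying (5) to $\bar h_n$ gives $G_n\ge c_0\kappa n^{-1/3}$ on this event. By (EC.8),
$$\mathrm{Reg}_n\ge\frac{c_0\kappa}4\,n^{-1/3}-2Ln^{-1/2},$$
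which completes the proof. $\square$

## EC.5 Proof of Theorem 5

Every rate satisfies $r(t)\ge t^{-1/2}$.

**Necessity.** Suppose that a horizon-free learner has regret $O(r(t))$ over $\mathcal P$. By (EC.8), there is a constant $M$ such that $\mathbb EG_t\le Mr(t)$ for all $t$ and all laws in $\mathcal P$. Enlarge $M$ so that $2J(8M/c_0)^2\ge1$. For a large $n$, apply Lemma 1 with
$$\Delta=\frac{8Mr(n)}{c_0},\qquad\text{and set}\qquad m=\Big\lfloor\frac1{2J\Delta^2}\Big\rfloor.$$
Then $m\le r(n)^{-2}\le n$ and $m\asymp r(n)^{-2}$. We may assume that $m\ge8$ and $\Delta\le\min\{\Delta_0,1/8,c_0/(16L)\}$. We work under the law $\mathbb P_j$ from (EC.9).

Inequality (5) has two consequences:
$$d_t\ge1/4\ \Rightarrow\ G_t\ge c_0\Delta,\qquad\quad d_t\in[1/4,1/2]\ \Rightarrow\ G_t\ge c_0/8.$$
The first one and Markov's inequality give $\mathbb P_j(d_n\ge1/4)\le1/8$. Hence the event $\{d_m\ge1/2,\ d_n<1/4\}$ has probability at least $1/8$.

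On this event, let $t_1$ be the last time in $[m,n]$ with $d_t\ge1/2$. Let $t_2$ be the first later time with $d_t<1/4$. Since $d_{t-1}-d_t\le1/t$,
$$\sum_{t_1<t<t_2}\frac1t\ge d_{t_1}-d_{t_2}-\frac1m\ge\frac18.$$
Every time in this sum has $d_t\in[1/4,1/2]$, and thus $G_t\ge c_0/8$. Taking expectations,
$$M\sum_{t=m}^n\frac{r(t)}t\ge\sum_{t=m}^n\frac{\mathbb EG_t}t\ge\frac{c_0}{512}.$$
The terms $r(t)/t$ with $m\le t<r(n)^{-2}$ sum to at most $r(m)\,r(n)^{-2}/m$, which tends to zero. This proves (6).

**Sufficiency.** Suppose that the sum in (6) is at least $c_1>0$ for all $n\ge n_0$. We draw the schedule by systematic sampling (Madow 1949). Let $S_t=c_1^{-1}\sum_{i\le t}r(i)/i$, let $\zeta$ be uniform on $[0,1)$ and independent of the data and scores, and set
$$\mathcal S=\{t\ge1:\lfloor S_t+\zeta\rfloor>\lfloor S_{t-1}+\zeta\rfloor\}.$$
Then $\mathbb P(t\in\mathcal S)\le r(t)/(c_1t)$.

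For $n\ge n_0$, the increments of $S_t$ over the window $[r(n)^{-2},n]$ sum to at least one. The window therefore always meets $\mathcal S$. Let $m$ be the last element of $\mathcal S$ not exceeding $n$. Then $m^{-1/2}\le r(n)$. Since $r(t)\le r(n)\sqrt{n/t}$ for $t\le n$,
$$\mathbb E\frac mn\le\frac1n\sum_{t\le n}t\,\mathbb P(t\in\mathcal S)\le\frac1{c_1n}\sum_{t\le n}r(t)\le\frac{2r(n)}{c_1}.$$
Applying (EC.6) conditionally on $\zeta$ gives $\mathrm{Reg}_n^+\le L(4/c_1+13)\,r(n)$. For $n<n_0$ the regret is at most $3L$. $\square$

## EC.6 Proofs of Proposition 1 and the Corollaries

### EC.6.1 Proof of Proposition 1

For $\theta\in[0.5,0.55]$, let $x$ have density $1+\vartheta(2x-1)$ on $[0,1]$, where
$$\vartheta=\frac{2\theta-1}{\theta(1-\theta)}\in[0,1/2].$$
This density is at least $1/2$, the prevalence is $1/2+\vartheta/6$, and $\mathbb P(x>\theta)=\theta$. The Fisher information about $\theta$ in one round is at most a constant $J_1$.

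We have $\psi\le u-\theta v+\theta^2/2$, with equality at the confusion point of $h^*=\mathbb I\{x>\theta\}$. Therefore
$$\mathrm{Reg}_n\ge\frac1{2n}\sum_{t\le n}\mathbb E\int_0^1|x-\theta|\,|h_t(x)-h^*(x)|\,dx.$$
Let $\hat\theta_t=1-\int_0^1h_t(x)\,dx$. The rules $h_t$ and $h^*$ differ on a set of Lebesgue measure at least $|\hat\theta_t-\theta|$. The integral is thus at least $(\hat\theta_t-\theta)^2/4$.

Give $\theta$ a smooth prior density that vanishes at the endpoints and has finite Fisher information $J_0$. The van Trees inequality (Gill and Levit 1995) states that any estimator based on $t-1$ rounds has Bayes mean squared error at least $1/\{(t-1)J_1+J_0\}$. Summing over $t$ shows that the Bayes regret is at least $c\log n/n$. $\square$

### EC.6.2 Proof of Corollary 1

The quasi-concave case is part 2 of Theorem 3. Otherwise there are $p\in I$, $\ell>\ell_0(p)$ and points $z_0,z_1$ of value at least $\ell$, with a point $z_*$ between them of value below $\ell$. Since $\psi$ does not reward guessing, $\max_{\mathcal T(z_*)}\psi_p<\ell$. Thus (4) holds, and Theorems 4 and 5 apply. $\square$

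### EC.6.3 Proof of Corollary 2

**Macro F-measure.** Assumption 1 holds because each of the two F-measures is bounded and monotone, and is Lipschitz for $p$ near $I$. Let $D=p+v-2u$ be the error rate. For $\ell\le1$, the superlevel set is
$$\{D\le(1-\ell)(p+v)(2-p-v)\},$$
which is convex. If $z'=z+\kappa(z^\circ-z)$ with $\kappa\in[0,1]$, then
$$F(z',p)-F(z,p)=\frac{2p\kappa D}{(p+v)(p+v')}\ge\frac{p\kappa D}2\ge\frac p4\|z'-z\|.$$
The F-measure of the negative class does not decrease along this segment. Hence Assumption 2 holds, and part 2 of Theorem 3 applies.

**MCC.** We first check Assumption 1 for $\tilde\psi=\max(\mathrm{MCC},\gamma/2)$. On $\mathcal D$ we have $|u-pv|\le\min(v,1-v)$. For $p$ near $I$, the MCC is therefore continuous, and $\mathrm{MCC}\ge\gamma/2$ keeps $v$ away from $0$ and $1$. The gradient is bounded on that region, so $\tilde\psi$ is Lipschitz for such $p$.

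When $u\ge pv$, the derivatives of the MCC in the directions of more true positives and more false positives have the signs of
$$(1-p)v(1-v)-(u-pv)(\tfrac12-v)\qquad\text{and}\qquad-pv(1-v)+(u-pv)(v-\tfrac12).$$
The first is positive because $u-pv\le(1-p)v$. The second is negative because $u-pv\le p(1-v)$. Hence $\tilde\psi$ is monotone.

Next take $p=1/2$, $z_0=(1/4,1/4)$, $z_1=(1/2,3/4)$ and $z_*=(3/8,1/2)$. The MCC equals $1/\sqrt3$ at $z_0$ and $z_1$. The set
$$\{\mathrm{MCC}\le1/2\}=\{u-v/2\le\sqrt{v(1-v)}/4\}$$
is convex and contains $z^-$, $z_*$ and $z^+$. The MCC equals $1/2$ at $z_*$. Thus $\max_{\mathcal T(z_*)}\tilde\psi_p=1/2$, and $\tilde\psi$ has a valley.

When the optimal MCC is at least $\gamma$, the two metrics have the same optimal value $\psi^*$, and
$$\psi^*-\tilde\psi\le\psi^*-\mathrm{MCC}\le\frac4\gamma(\psi^*-\tilde\psi)_+.$$
The second inequality transfers the upper bounds to the MCC. The first transfers the lower bounds, since the laws of Lemma 1 have $\psi^*>1/2\ge\gamma$. $\square$

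## EC.7 Proof of Technical Lemmas

### EC.7.1 Proof of Lemma 1

Write $z_0=(u_0,v_0)$, $z_1=(u_1,v_1)$ and $z_*=(u_*,v_*)$. The *slope* of a vector $(u,v)$ is $u/v$. Denote the two sides of (4) by $\ell_-<\ell_+$.

**Step I: the laws.** By (4) and monotonicity, neither $z_0$ nor $z_1$ is $\preceq$ a point of $\mathcal T(z_*)$. In particular $v_0\ne v_1$, and we may assume that $0<v_0<v_*<v_1<1$. For the same reason, $z_0$ lies strictly above the segment $[z^-,z_*]$ in the coordinate $u$, and $z_1$ lies strictly above $[z_*,z^+]$.

The slope of $z_*$ is a weighted average of the slopes of $z_0$ and $z_1-z_0$. The slope of $z^+-z_*$ is a weighted average of the slopes of $z_1-z_0$ and $z^+-z_1$. It follows that the five vectors
$$z_0,\qquad z_*,\qquad z_1-z_0,\qquad z^+-z_*,\qquad z^+-z_1$$
have slopes $1\ge x^{(1)}>\dots>x^{(5)}\ge0$. We set $x_*=x^{(3)}$.

For $\alpha,\beta\in[0,1]$, define
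$$w_1=\alpha z_0,\qquad w_2=(1-\alpha)z_*,\qquad w_3=\alpha(z_*-z_0)+\beta(z_1-z_*),$$
$$w_4=(1-\beta)(z^+-z_*),\qquad w_5=\beta(z^+-z_1).$$
Each $w_i$ is a nonnegative multiple of $(x^{(i)},1)$, and $\sum_iw_i=z^+$. Hence
$$\big(\mathbb P(x=x^{(i)},y=1),\ \mathbb P(x=x^{(i)})\big)=w_i$$
defines a law $\mathbb P_{\alpha,\beta}\in\mathcal P$ with prevalence $p$. Let $[w]$ denote the segment from the origin to $w$. The confusion points available under $\mathbb P_{\alpha,\beta}$ form the set $\mathcal K(\alpha,\beta)=\sum_i[w_i]$.

**Step II: the optimal value.** Define two subsets of $\mathcal K(\alpha,\beta)$:
$$\mathcal K_0(\alpha)=\alpha\big([z_0]+[z_*-z_0]\big)+(1-\alpha)[z_*],$$
$$\mathcal K_1(\beta)=z_*+\beta\big([z_1-z_*]+[z^+-z_1]\big)+(1-\beta)[z^+-z_*].$$
Let $W_0(\alpha)$ and $W_1(\beta)$ be the maxima of $\psi_p$ over these sets.

The upper boundary of $\mathcal K(\alpha,\beta)$ is the path with consecutive edges $w_1,\dots,w_5$. It passes through $z_*=w_1+w_2+\alpha(z_*-z_0)$. It lies in $\mathcal K_0(\alpha)$ before that point and in $\mathcal K_1(\beta)$ after it. By monotonicity,
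$$\max_{\mathcal K(\alpha,\beta)}\psi_p=\max\{W_0(\alpha),W_1(\beta)\}.\tag{EC.10}$$

For $j\in\{0,1\}$ we have $\mathcal K_j(\alpha)=\alpha\mathcal K_j(1)+(1-\alpha)\mathcal K_j(0)$, where $\mathcal K_j(0)\subseteq\mathcal K_j(1)$ are convex sets of diameter at most $2$. Thus $W_j$ is non-decreasing and $2L$-Lipschitz. Moreover, $W_j(0)\le\ell_-$ and $W_j(1)\ge\ell_+$.

**Step III: the cost of mixing.** We claim that, under $\mathbb P_{\alpha,\beta}$, every classifier with $h(x_*)=\omega$ satisfies
$$\psi_p(z(h))\le\max\{W_0((1-\omega)\alpha),\ W_1(\omega\beta)\}.\tag{EC.11}$$
Write $h^i=h(x^{(i)})$. Then $z(h)=(1-\omega)z'+\omega z''$, where
$$z'=h^1w_1+h^2w_2+\{h^4w_4+h^5w_5\},$$
$$z''=z^+-\{(1-h^1)w_1+(1-h^2)w_2\}-(1-h^4)w_4-(1-h^5)w_5.$$

The term in braces in $z'$ has second coordinate at most $1-v_*$ and slope at most $x^{(4)}$. Replace it by the multiple of $z^+-z_*$ with the same second coordinate. This gives a point of $\mathcal K(\alpha,0)$ that is $\succeq z'$.

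The term in braces in $z''$ has second coordinate at most $v_*$ and slope at least $x^{(2)}$. Replace it by the multiple of $z_*$ with the same second coordinate. This gives a point of $\mathcal K(0,\beta)$ that is $\succeq z''$.

Each $w_i$ has a fixed direction and is affine in $(\alpha,\beta)$. Hence
$$(1-\omega)\mathcal K(\alpha,0)+\omega\mathcal K(0,\beta)=\mathcal K((1-\omega)\alpha,\omega\beta).$$
So $z(h)$ is $\preceq$ a point of this set, and (EC.10) gives (EC.11).

**Step IV: the choice of level.** A Lipschitz function $W$ on an interval is differentiable almost everywhere, and the image of a measurable set $E$ has measure at most $\int_E|W'|$. Thus the points where $W_j'$ is zero or undefined have a null image under $W_j$.

Choose $\ell\in(\ell_-,\ell_+)$ outside these two null sets. By continuity, there are $\alpha_0,\beta_0\in(0,1)$ with $W_0(\alpha_0)=W_1(\beta_0)=\ell$. Both derivatives at these points exist and are positive. Together with monotonicity, this gives $c_0>0$ and $0<\Delta_0<\min(1-\alpha_0,1-\beta_0)$ such that, for all $\omega\in[0,1]$ and $\Delta\in(0,\Delta_0]$,
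$$W_0((1-\omega)\alpha_0)\le\ell-c_0\omega,\qquad W_1(\omega\beta_0)\le\ell-c_0(1-\omega),$$
$$\min\{W_0(\alpha_0+\Delta),\ W_1(\beta_0+\Delta)\}\ge\ell+c_0\Delta.$$

Set $\mathbb P_0=\mathbb P_{\alpha_0+\Delta,\beta_0}$ and $\mathbb P_1=\mathbb P_{\alpha_0,\beta_0+\Delta}$. By (EC.10), both laws have $\psi^*\ge\ell+c_0\Delta>\ell_-$. Under $\mathbb P_1$ we have $\omega=1-d$. Then (EC.11) and the Lipschitz bound on $W_1$ give
$$\psi_p(z(h))\le\max\{\ell-c_0(1-d),\ \ell-c_0d+2L\Delta\}.$$
This proves (5) under $\mathbb P_1$, and the argument under $\mathbb P_0$ is symmetric.

Finally, the two laws have the same conditional distribution of $y$ given $x$. Their five marginal probabilities differ by $O(\Delta)$ and are bounded below uniformly in $\Delta\le\Delta_0$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\chi^2(\mathbb P_0\|\mathbb P_1)\le J\Delta^2$ for a constant $J$. $\square$

### EC.7.2 Proof of Lemma EC.1

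We first show that, for $z=(u,v)$ and $z'=(u',v')$ in $\mathcal D_p$,
$$\psi_p(z)-\psi_p(z')\le L\{2(u-u')_++|v-v'|\}.\tag{EC.12}$$
Let $z''$ have true positive fraction $\min(u,u')$ and false positive fraction $\max(v-u,v'-u')$. Then $z''\preceq z'$ and $\|z-z''\|\le2(u-u')_++|v-v'|$. Assumption 1 now gives (EC.12).

If $Q_{t-1}<0$, the algorithm predicts $1$ and $Q$ does not decrease. If $Q_{t-1}\ge\sqrt t$, it predicts $0$ and $Q$ does not increase. By induction, $-1\le Q_t\le\sqrt t+1$, and so $|\lambda_t|\le2$. Summation by parts gives
$$\sum_{t\le n}\lambda_t(\hat y_t-v_t)=\sum_{t\le n}\frac{Q_t^2-Q_{t-1}^2-(\hat y_t-v_t)^2}{2\sqrt t}\ge-\sum_{t\le n}\frac1{2\sqrt t}\ge-\sqrt n.$$

Write $z(h_t)=(u'_t,v'_t)$. By (2) and (1),
$$u'_t-\lambda_tv'_t\ge U(v_t)-\lambda_tv_t-e_t.$$
Summing over $t$,
$$\sum_{t\le n}(U(v_t)-u'_t)\le\sum_{t\le n}e_t+\sqrt n+\sum_{t\le n}\lambda_t(\hat y_t-v'_t).$$
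The last sum is a martingale with second moment at most $n$. Hence
$$\mathbb E\Big(\frac1n\sum_{t\le n}(U(v_t)-u'_t)\Big)_+\le\varepsilon_n+2n^{-1/2}.$$
We also have
$$\mathbb E\Big|\sum_{t\le n}(v'_t-v_t)\Big|\le\mathbb E|Q_n|+\sqrt n/2\le3\sqrt n.$$
Apply (EC.12) with $z=\tilde z_n$ and $z'=z(\bar h_n)$, and then apply (3). This proves the lemma. $\square$

### EC.7.3 Proof of Lemma EC.2

Let
$$D_t=\sup_{\tau\in[0,1]}\Big|\frac1t\sum_{i\le t}(s_i-\tau)_+-\mathbb E(\eta-\tau)_+\Big|.$$
Since $(\eta-\tau)_+=\int_\tau^1\mathbb I\{\eta>a\}\,da$,
$$D_t\le\frac1t\sum_{i\le t}|s_i-\eta(x_i)|+\int_0^1\Big|\frac1t\sum_{i\le t}\mathbb I\{\eta(x_i)>a\}-\mathbb P(\eta>a)\Big|\,da.$$
Thus $\mathbb ED_t\le\varepsilon_t+1/(2\sqrt t)$.

Applying (1) to the empirical law of the scores shows that $|t^{-1}\sum_{i\le k}s_{(i)}-U(k/t)|\le D_t$ for every $k$. Taking $\tau=0$ shows that the mean score is within $D_t$ of $p$. The objective in Algorithm 2 is therefore within $2LD_t$ of $\psi_p(\pi(k/t))$ for every $k$.

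The function $U$ is $1$-Lipschitz, so $v\mapsto\psi_p(\pi(v))$ is $2L$-Lipschitz. Hence
$$\psi^*-\psi_p(\pi(v_{t+1}))\le4LD_t+2L/t.$$
Taking expectations completes the proof. $\square$
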